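# RESISTANT PLANES AND THE PRICE OF A UNIQUE FIT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tukey's resistant line is uniquely defined whatever the responses. We ask which multiple regression methods share this guarantee. The methods considered solve $\sum z(x_i)\psi(\text{residual}_i)=0$, where $\psi$ is bounded, odd and monotone, $z$ is a fixed measurable function, and the $d$ carriers have a density. For $d\ge2$ there are exactly two kinds: weighted M-estimators, and partition rules whose groups lie in suitably separated convex sets. Every rule of the second kind discards data. If the carriers are elliptically distributed, its breakdown value is at most $(C/d)^{d/2}$, however many groups it uses. For Gaussian carriers the same bound holds for its efficiency in the worst direction. A rule with $d+1$ groups attains both bounds up to the value of the constant $C$.

**Key Words:** Resistant line, Brown–Mood regression, multiple roots, breakdown value, instrumental variables, hyperplane transversal, Radon transform.

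## 1. INTRODUCTION AND SUMMARY

To fit the resistant line of Tukey (1971), one splits the data into thirds on $x$ and makes the median residual vanish in both outer thirds. Johnstone and Velleman (1983) showed that this determines exactly one line, and that the same holds when the median is replaced by a monotone M-estimator. The line has breakdown value $1/6$, and for uniform $x$ the grouping costs only a factor $8/9$ in efficiency. They ended by listing several extensions to multiple regression and left the choice among them open. We ask which extensions keep the guarantee of a unique fit, and how resistant and efficient they can be.

Let there be $d$ carriers, and write $p=d+1$ and $\tilde x=(1,x)$. We study the equations

$$\sum_{i=1}^n z(x_i)\,\psi(y_i-\beta\cdot\tilde x_i)=0, \tag{1.1}$$

where the *instrument* $z$ maps $\mathbb R^d$ to $\mathbb R^p$. The resistant line has $z=(1_L,1_R)$ and $\psi=\operatorname{sign}$. We call $z$ a *partition rule* if it takes only countably many directions, each direction defining a group.

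After reducing uniqueness to a condition on orientations (§2), we prove three things for $d\ge2$.

1. Uniqueness is guaranteed if and only if (1.1) is a weighted M-estimator, or a partition rule with separated, consistently oriented convex groups (§3). No smoothness of $z$ is assumed.
2. Such a partition rule must discard an open set between any two groups with nonparallel instruments (§3). With one carrier, omitting the middle group is optional.
3. The best breakdown value of such a rule is $d^{-d/2}e^{O(d)}$ for every elliptical carrier density. So is the best worst-direction efficiency for Gaussian carriers (§4).

In §5 we show that the coordinatewise equations suggested by Johnstone and Velleman also lack the guarantee. The longer proofs are in the appendices.

Uniqueness here is a worst-case property in $y$, as it is for the resistant line. We do not study how often multiple roots occur under a model. Except in §5, the instrument and the scale of $\psi$ are fixed in advance of the sample.

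### Precedent Literature

With one carrier, (1.1) includes the fixed-cutpoint versions of the line of Brown and Mood (1951) and of the catline of Hubert and Rousseeuw (1998). With $\psi=\operatorname{sign}$ it is the equation of instrumental median regression, for which Chernozhukov and Hansen (2013) review conditions for identification in the population.

The orientation condition of §2 is known for finite configurations. It governs the injectivity of certain polynomial maps (Craciun, García-Puente and Sottile 2010; Müller et al. 2016, Theorem 1.5). Bárány, Hubard and Jerónimo (2008) proved the related uniqueness of prescribed hyperplane cuts of well-separated convex bodies. Section 2 adapts these ideas to (1.1).

The classification in §3 is a relative of the fundamental theorem of projective geometry. The closest result we know is that of Goaoc et al. (2018). They show that compactly supported planar measures which charge no line, and whose supports have interior, are projectively equivalent if they induce the same distribution of order types. Here the determinants of the instruments may vanish with positive probability, and this is what admits the partition rules.

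Karasev et al. (2015) showed that every simplex has a solid angle at most $(C\log d/d)^{d/2}$. They used this to bound the smallest of $d+1$ separated sets in a ball. That is essentially the case of $d+1$ groups in §4, with an extra logarithm. Their argument bounds one set at a time, so it does not control the combined mass of many small groups. Bukh and Vasileuski (2023) treat many sets, but for a worst-case design and with *every* $d+1$ of the sets separated. The bound in §4 is independent of the number of groups and requires separation only of groups with independent instruments.

## 2. PROPERTIES OF THE ESTIMATING EQUATION

**2.1 Definitions.** Throughout, $\psi$ is odd and nondecreasing with $\sup\psi=1$. At a jump of $\psi$, each observation may use any value between the one-sided limits.

The carriers have a density. The instrument $z$ is Borel measurable and is set to zero where that density vanishes. "Almost every" refers to Lebesgue measure. We assume that $z$ *spans*: no $H\ne0$ has $H\cdot z=0$ almost everywhere. Multiplying $z$ by a nonsingular matrix does not change the roots.

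Call $z$ **well posed** if, for every $n$ and almost every design $(x_1,\dots,x_n)$ whose instruments span $\mathbb R^p$, the set of roots of (1.1) is connected for every $y$. We ask for a connected set because an even sample already has an interval of medians.

**2.2 An Orientation Criterion.** Put

$$D(x_0,\dots,x_d)=\det\big(z(x_0),\dots,z(x_d)\big)\,\det(\tilde x_0,\dots,\tilde x_d).$$

Call $z$ *coherent* if $D\ge0$ almost everywhere or $D\le0$ almost everywhere. After changing the sign of one component of a coherent $z$, we may and do assume the former.

Let $\Gamma$ be the set of points at which $z$ is nonzero and approximately continuous. It contains almost all of $\{z\neq0\}$.

**Lemma 2.1.** *Let $z$ be coherent. Points of $\Gamma$ with linearly independent instruments are affinely independent. If there are $p$ of them, then $D>0$.*

**Proof.** Since $z$ spans, we may assume there are $p$ points. Say the first determinant is positive. It stays positive on a set of tuples having density one at the given tuple.

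Suppose the second determinant is $\le0$, and expand it as a polynomial about the tuple. Its lowest nonzero homogeneous part is either a negative constant, or is nonconstant and of degree at most one in each variable. In both cases that part is negative on an open cone. So the second determinant is negative on a set of positive lower density at the tuple. Then $D<0$ on a set of positive measure, a contradiction. ∎

**Proposition 2.2.** *The instrument $z$ is well posed if and only if it is coherent. More precisely:*

(a) *If $z$ is coherent, then for almost every design with spanning instruments and every $y$, the root set is nonempty, compact and connected. It is a single point if $\psi$ is continuous and strictly increasing.*

(b) *If $z$ is not coherent, then for some $n$ there is a set of such designs, of positive measure, for which some $y$ gives a root set with at least three components.*

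The proof is in Appendix 1. In particular, being well posed does not depend on $\psi$.

For $d=1$ the criterion is easy to meet. It holds for $(1_L,1_R)$ whenever $L$ lies to the left of $R$. It also holds for $(1,g(x))$ with any nonconstant monotone $g$.

## 3. THE CLASS OF WELL-POSED PLANES

**Theorem 3.1.** *Let $d\ge2$. Then $z$ is well posed if and only if, almost everywhere and for some function $w\ge0$, it has one of the following forms.*

(I) *$z(x)=w(x)B\tilde x$, with $B$ a nonsingular matrix.*

(II) *$z(x)=w(x)z_k$ on $G_k$, and $z=0$ off $\bigcup G_k$. Here the $G_k$ are countably many disjoint nonempty open convex sets, and the $z_k$ are unit vectors. The products*

$$\det(z_{k_0},\dots,z_{k_d})\,\det(\tilde x_0,\dots,\tilde x_d),\qquad x_j\in G_{k_j},$$

*whose first factor is nonzero are all positive or all negative.*

The proof is in Appendix 2. In case (I), solving (1.1) means minimizing the convex function $\sum w(x_i)\rho(y_i-\beta\cdot\tilde x_i)$, where $\rho'=\psi$. For $\psi=\operatorname{sign}$ this is weighted $L_1$ regression.

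In case (II), any independent instruments can be completed to a basis, so:

> **(3.1)** Points taken from groups with independent instruments are affinely independent. In particular, the instruments of the groups met by a hyperplane never span $\mathbb R^p$.

**Corollary 3.2.** *In case (II), if $z_1$ and $z_2$ are not parallel, then the convex hull of $G_1\cup G_2$ contains an open ball that meets no group. Hence, for $d\ge2$, a well-posed $z$ that is nonzero almost everywhere on an open convex set, and zero off it, has the form (I).*

**Proof.** Let $K$ be the hull and $L=\operatorname{span}(z_1,z_2)$. By (3.1), every group meeting $K$ has its instrument in $L$. Since $p\ge3$, some group $G_3$ has $z_3\notin L$. By (3.1) again, two points of $K$ that lie in groups and are collinear with a point of $G_3$ have parallel instruments.

Suppose the union of the groups is dense in $K$. Given $x\in K$, choose $x'\ne x$ in $K$ on a segment from $x$ to $G_3$. There are neighborhoods $N\ni x$ and $N'\ni x'$ in $K$ such that every line joining them meets $G_3$. Since $N'$ contains a point of some group, all groups meeting $N$ have parallel instruments. As $K$ is connected, $z_1$ is parallel to $z_2$, a contradiction.

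For the last assertion, intersect the groups with the given convex set. ∎

For example, $z=(1,\operatorname{sign}x_1,\dots,\operatorname{sign}x_d)$ balances the residuals in the two halves of every carrier, in the manner of Brown and Mood. For Gaussian carriers it is well posed only when $d=1$. No finer partition that uses all the data repairs this.

## 4. BREAKDOWN AND EFFICIENCY OF PARTITION RULES

**4.1 Three Measures.** Let the carriers be i.i.d. copies of $X$, and let $z$ be well posed. The least fraction of the data that enters any linear combination of the equations (1.1) is

$$\eta(z)=\inf_{H\ne0}P\{H\cdot z(X)\ne0\}.$$

The *breakdown value* $\varepsilon^*(z)$ is the supremum of those $\varepsilon$ for which, almost surely for all large $n$, the roots stay in a bounded set however $\varepsilon n$ responses are altered.

When $X$ and $z(X)$ have second moments, the usual sandwich covariance is

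$$V(z)=\tau A^{-1}E(zz^T)A^{-T},\qquad A=E\,z\tilde X^T,$$

where $\tau$ depends only on $\psi$ and the error law. The matrix $A$ is nonsingular because $\det A=ED/p!>0$. The *worst-direction efficiency*, relative to the unweighted M-estimator, is

$$\operatorname{eff}(z)=\min_{c\ne0}\frac{c^TV(\tilde x)c}{c^TV(z)c}.$$

**4.2 The Upper Bound.**

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $d\ge2$, let $X$ have an elliptically symmetric density, and let $z$ be a well-posed partition rule. Then*

$$\varepsilon^*(z)\le\eta(z)\le(C/d)^{d/2}.$$

*If $X$ is Gaussian and $E|z|^2<\infty$, then also $\operatorname{eff}(z)\le(C/d)^{d/2}$.*

The theorem rests on a geometric inequality, proved in Appendix 3.

**Proposition 4.2.** *Let $Y$ be uniform on the unit ball of $\mathbb R^d$. Let $G_k$ be countably many disjoint Borel sets, labelled by unit vectors $z_k\in\mathbb R^{d+1}$. Suppose that, for every hyperplane through the origin, the labels of the sets having points on both sides of it fail to span $\mathbb R^{d+1}$. Then, for an absolute constant $C$,*

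$$\inf_{H\ne0}\ \sum_{k:\,H\cdot z_k\ne0}P(Y\in G_k)\le(C/d)^{d/2}.$$

The idea is that a typical one-dimensional projection of a bounded density in $\mathbb R^d$ has about $d/2$ derivatives. The hypothesis forces a certain projected density to vanish to that order at the origin. This leaves it too little mass near the origin unless the sets are very small.

**Proof of Theorem 4.1.** In case (I) every direction of $z$ has probability zero, so a partition rule must have the form (II). After an affine change of carriers, $X$ is spherically symmetric. It then has the law of $q(|Y|)Y/|Y|$ for a suitable positive function $q$. This radial map preserves the sides of every hyperplane through the origin. By (3.1), the preimages of the groups satisfy the hypothesis of Proposition 4.2, which bounds $\eta$.

Fix $H\ne0$, and set $y_i=t\operatorname{sign}(H\cdot z(x_i))$ wherever $H\cdot z(x_i)\ne0$. For $\beta$ in any bounded set and $t$ large, the left side of (1.1) has positive inner product with $H$. All roots therefore leave that set. Hence $\varepsilon^*\le\eta$.

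Finally, let $X$ be standard Gaussian and take $c=A^TH=E(H\cdot z)\tilde X$. Then $c^TV(z)c=\tau E(H\cdot z)^2$, while

$$c^TV(\tilde x)c=\tau|c|^2\le\tau\,E(H\cdot z)^2\;E\big[|\tilde X|^2;\,H\cdot z\ne0\big].$$

Since $E|X|^{2d}\le(3d)^d$, Hölder's inequality gives $\operatorname{eff}(z)\le(3d+1)\eta^{1-1/d}$. The claim follows on enlarging $C$. ∎

**4.3 A Rule That Attains the Bound.** Let $\omega_0,\dots,\omega_d$ be unit vectors forming a regular simplex centered at the origin. The *simplex rule* takes $z$ to be the vector of indicators of the cones

$$G_k=\{x:\ \omega_j\cdot x<0\text{ for all }j\ne k\},\qquad k=0,\dots,d.$$

With $\psi=\operatorname{sign}$, it makes the median residual zero in each cone. For $d=1$ it is the Brown–Mood line. For $d=2$ it uses three alternate $60^\circ$ sectors.

Under a spherically symmetric density, each cone has probability $\rho_d$, the normalized solid angle of the regular simplex. By Rogers (1961), as quoted by Karasev et al. (2015, §2),

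$$\rho_d\sim\frac{\sqrt{d+1}}{\sqrt2\,e}\Big(\frac{e}{2\pi d}\Big)^{d/2}.$$

**Proposition 4.3.** *For a spherically symmetric density, the simplex rule is well posed, with $\eta=\rho_d$ and $\varepsilon^*=\rho_d/2$. For standard Gaussian carriers, $\operatorname{eff}\ge(d+1)\rho_d/\pi$.*

**Proof.** Write any $u\ne0$ as $\sum c_j\omega_j$. Since $\sum\omega_j=0$, we have $u\cdot x=\sum_j(c_j-c_k)\,\omega_j\cdot x$ for each $k$. This is positive on $G_k$ when $c_k$ is largest, and negative on $G_k$ when $c_k$ is smallest. So no hyperplane meets all the cones. Hence $\det(\tilde x_0,\dots,\tilde x_d)$ has one sign on $\prod G_k$, and the rule is coherent. Clearly $\eta=\rho_d$.

Suppose a sequence of roots has $|\beta|\to\infty$ and $\beta/|\beta|\to h$. Then $h\cdot\tilde x$ has one strict sign on some cone. All unaltered residuals in that cone tend to infinity with the same sign, so at least half of its responses must have been altered. Conversely, altering more than half of one cone causes breakdown. Thus $\varepsilon^*=\rho_d/2$.

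By symmetry $E(X\mid G_k)=\mu\omega_k$ for some $\mu$, and therefore

$$\tau V(z)^{-1}=(d+1)\rho_d\,\operatorname{diag}\big(1,\ (\mu^2/d)I\big).$$

The edges $\omega_k-\omega_j$ of $G_k$ make angles below $45^\circ$ with $\omega_k$. So $\mu^2\ge(E|X|)^2/2\ge d/\pi$. ∎

**1. The Simplex Rule for Spherical Carriers**

| $d$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Fraction of data used | 100% | 50% | 17.5% | 4.9% |
| Breakdown value | 25% | 8.3% | 2.2% | 0.49% |

**Remarks.** 1) The constant $C$ from our proof is large. Theorem 4.1 settles the order of decay in $d$, but it does not show that the entries of Table 1 are optimal.

2) Symmetry is not essential. If the density of $X$ is at most $K$ times the uniform density on some ball, Proposition 4.2 gives $\varepsilon^*\le\eta\le K(C/d)^{d/2}$. The uniform distribution on a cube has $K\le(\pi e/2)^{d/2}$, so it obeys a bound of the same form.

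## 5. THE COORDINATEWISE EQUATIONS

For medians, equation (7.1) of Johnstone and Velleman asks for slopes $b$ with

$$\operatorname*{med}_{i\in L_j}(y_i-b\cdot x_i)=\operatorname*{med}_{i\in R_j}(y_i-b\cdot x_i),\qquad j=1,\dots,d. \tag{5.1}$$

Here $L_j$ and $R_j$ hold the $m$ observations with the smallest and largest $j$th carrier. The common median may depend on $j$, so (5.1) is not of the form (1.1) and needs a separate argument.

**Proposition 5.1.** *Let $d\ge2$, and let the carriers be i.i.d. with an everywhere positive density. Let $m$ be odd with $m/n\to1/3$. With probability tending to one, there is a $y$ for which (5.1) has at least two isolated solutions.*

**Proof.** For $j\ge2$, choose points $l_j$ and $r_j$ in the open lower and upper population thirds of carrier $j$. Do this so that the differences $r_j-l_j$ are independent and their common normal $v$ is not parallel to the first axis. We can then choose $l_1$ in the lower third of carrier 1, and $r_1,r_1'$ in its upper third, with

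$$v\cdot(r_1-l_1)>0>v\cdot(r_1'-l_1).$$

These conditions are open. So, with probability tending to one, the sample contains $2d+1$ distinct such points in the corresponding groups.

Give $l_j$ and $r_j$ the response $j$ for $j\ge2$. Give $r_1$ and $r_1'$ the response $1$, and $l_1$ the response $1-\delta$. Give every other point the response $0$ or $d+1$, in such a way that each of $L_j$ and $R_j$ contains exactly $(m-1)/2$ responses below $j$, not counting its own chosen points.

To arrange this, alternate the two values within each of the $3^d$ cells. Each count is then wrong by a bounded amount. Correct it using observations that belong to that group alone, of which there are order $n$.

For small $b$ and $\delta$, the equations with $j\ge2$ say that $b=tv$. The first becomes

$$\max\{t\,v\cdot(r_1-l_1),\ t\,v\cdot(r_1'-l_1)\}=\delta,$$

which has exactly two solutions when $\delta>0$. ∎

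## A.1 PROOF OF THE ORIENTATION CRITERION

**Part (a).** Delete the observations with $z_i=z(x_i)=0$. For almost every design the rest lie in $\Gamma$ and are in general position. By Lemma 2.1 and the Cauchy–Binet formula, $\det\sum w_iz_i\tilde x_i^T>0$ whenever all $w_i>0$. Consequently

$$h\ne0\ \text{ and }\ \operatorname{sign}s_i=\operatorname{sign}(h\cdot\tilde x_i)\ \text{ for all }i\quad\Longrightarrow\quad\sum s_iz_i\ne0. \tag{A.1}$$

An *$\epsilon$-system* is (1.1) with the $i$th copy of $\psi$ replaced by a continuous, strictly increasing $\phi_i$ satisfying

$$\psi(r-\epsilon)-\epsilon\le\phi_i(r)\le\psi(r+\epsilon)+\epsilon.$$

These systems form a convex family. Applying (A.1) to the difference of two roots shows that each has at most one root. The same argument applies to $\psi$ itself if it is continuous and strictly increasing.

Every root of (1.1) is a root of some $\epsilon$-system. Indeed, suppose it uses the value $s_i$ at the residual $r_i$. Average $\psi$ over $[r+c-\epsilon,r+c]$, choosing $c\in[0,\epsilon]$ so that the average at $r=r_i$ is $s_i$. Then add $\epsilon\tanh(r-r_i)$. Conversely, any limit of roots of $\epsilon$-systems as $\epsilon\to0$ is a root of (1.1).

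For small $\epsilon$, the roots of all $\epsilon$-systems with responses $\theta y$, $0\le\theta\le1$, lie in one ball. Otherwise take a sequence with $\epsilon\to0$, $|\beta|\to\infty$ and $-\beta/|\beta|\to h$. Along a subsequence the scores converge to $s_i$ with $\sum s_iz_i=0$, and $s_i=\operatorname{sign}(h\cdot\tilde x_i)$ wherever $h\cdot\tilde x_i\neq0$. The remaining $\tilde x_i$ are linearly independent. A small change of $h$ therefore matches all the signs, contradicting (A.1).

Each $\epsilon$-system is thus homotopic, without zeros on a large sphere, to one with $y=0$ and odd $\phi_i$. By Borsuk's theorem it has odd degree, and so it has a root. It follows that the root set of (1.1) is nonempty and compact.

Given two roots of (1.1), join their $\epsilon$-systems by a segment. The unique root moves continuously along the segment. For small $\epsilon$ this path lies in any prescribed neighborhood of the root set. The root set is therefore connected.

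**Part (b).** If $z$ is not coherent, there are two tuples in $\Gamma$, jointly in general position, on which $D$ has opposite signs. Pass from one to the other by exchanging one point at a time while keeping the instruments independent. At some step the sign of $D$ changes. So there are $a,b,x_1,\dots,x_d\in\Gamma$ with

$$D(a,x_1,\dots,x_d)\,D(b,x_1,\dots,x_d)<0.$$

Transform $z$ so that $z(a),z(x_1),\dots,z(x_d)$ is the standard basis, and let $z(b)=(\kappa_0,\dots,\kappa_d)$. Use the parameters $t=\beta\cdot\tilde a$ and $u_i=\beta\cdot\tilde x_i$, and write $\beta\cdot\tilde b=\lambda t+\mu\cdot u$. The last display says that $\kappa_0\lambda<0$.

Take one observation $(a,0)$, $K$ copies of each $(x_i,0)$, and $M$ copies of each of $(b,\lambda T)$ and $(b,-\lambda T)$. The components of (1.1) are

$$F_0=\psi(-t)+M\kappa_0g,\qquad F_i=K\psi(-u_i)+M\kappa_ig,$$

where $g=\psi(\lambda(T-t)-\mu\cdot u)+\psi(\lambda(-T-t)-\mu\cdot u)$.

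Choose $M$ with $2M|\kappa_0|>1$, then $K>4M\max|\kappa_i|$, and then $c$ with $\psi>1/2$ near $c$. On $u_i=\pm c$, the component $F_i$ has the sign of $-u_i$. As $T\to\infty$, uniformly for $u\in[-c,c]^d$, the values of $F_0$ at $t=-2T,\,-T/2,\,T/2,\,2T$ tend to

$$1-2M|\kappa_0|,\qquad 1,\qquad -1,\qquad 2M|\kappa_0|-1.$$

These alternate in sign. For large $T$ we therefore have three boxes with no root on their boundaries. Each contains a root, by the Poincaré–Miranda theorem applied to continuous approximations of $\psi$.

The sign conditions survive small independent perturbations of every carrier and instrument. By approximate continuity, they hold for a set of designs of positive measure. ∎

## A.2 PROOF OF THE CLASSIFICATION

Both forms in Theorem 3.1 are coherent. Conversely, let $z$ be coherent. Only countably many rays contain $z(x)$ for a positive measure of $x\in\Gamma$. Let $\Gamma_1$ be the set of points of $\Gamma$ mapped into these rays, and let $\Gamma_2=\Gamma\setminus\Gamma_1$.

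**1°. For every proper subspace $L$, the set $E=\{x\in\Gamma_2:z(x)\in L\}$ is null.**

Suppose not, and take a counterexample $L$ of least dimension $k$. Then $2\le k\le d$. By minimality we can choose $a_1,\dots,a_{k-1}\in E$ with independent instruments and with $a_1$ a density point of $E$. Also by minimality, the set $E'$ of points of $E$ whose instruments lie outside the span of these differs from $E$ by a null set.

Choose $b_1,\dots,b_{p-k}\in\Gamma$ whose instruments complete $L$ to $\mathbb R^p$. By approximate continuity, $b_1$ may be replaced by any point of some compact set $B\subset\Gamma$ of positive measure.

Let $F$ be the flat of codimension two through $a_1,\dots,a_{k-1},b_2,\dots,b_{p-k}$. By Lemma 2.1, no hyperplane through $F$ meets both $B$ and $E'$. The union of those that meet $B$ has positive measure and is invariant under dilation about $a_1$. It therefore has positive density at $a_1$. But $E'$ has density one there, a contradiction.

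**2°. If $\Gamma_2$ is null, then (II) holds.**

Let $z_k$ be the unit vector on the $k$th ray. Let $G_k$ be the interior of the convex hull of the points of $\Gamma$ mapped into that ray. It contains almost all of those points.

Lemma 2.1 and the multilinearity of the determinant give the sign condition in (II). That condition forces the $G_k$ to be disjoint. A point common to two of them would make some $\det(\tilde x_0,\dots,\tilde x_d)$ vanish if the two instruments were independent, and take both signs if they were opposite.

From now on assume that $\Gamma_2$ has positive measure.

**3°. On a set of positive measure, $z$ is a power map.**

Fix $x_0,\dots,x_d\in\Gamma$ with independent instruments. Let $\xi_i$ be the coordinates of $\tilde x$ in the basis $(\tilde x_i)$, and $\zeta_i$ those of $z(x)$ in the basis $(z(x_i))$. Replacing one or two of the $x_i$ by points $x,x'\in\Gamma$ in Lemma 2.1 gives two rules:

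- If $\zeta_i\neq0$, then $\xi_i$ has the same sign.
- If $\zeta_i\zeta_j'-\zeta_j\zeta_i'\neq0$, then $\xi_i\xi_j'-\xi_j\xi_i'$ has the same sign.

By 1°, all the $\zeta_i$ are nonzero almost everywhere on $\Gamma_2$. Choose $E\subset\Gamma_2$ of positive measure on which their signs $\sigma_i$ are constant and the $v_i=\log|\zeta_i/\zeta_0|$ are bounded. Put $u_i=\log|\xi_i/\xi_0|$. Then $u=(u_1,\dots,u_d)$ is a smooth coordinate system on the region where all $\sigma_i\xi_i>0$, and we identify $E$ with its image.

By the second rule, $v_i-v_j$ is a nondecreasing function of $u_i-u_j$ on $E$. Taking $j=0$ gives $v_i=\phi_i(u_i)$, where $\phi_i$ extends to a nondecreasing function on $\mathbb R$. Taking $i,j\ge1$ shows that

$$u,\ u+(t,\dots,t)\in E\quad\Longrightarrow\quad\phi_i(u_i+t)-\phi_i(u_i)\ \text{ is the same for all } i\ge1. \tag{A.2}$$

We solve (A.2) by a majority argument of the kind used in linearity testing (Blum, Luby and Rubinfeld 1993). Let $\delta=1/(20d)$. About a density point of $E$, take concentric cubes $Q\subset Q'$ with sides $r$ and $3r$ such that $|Q'\setminus E|\le\delta r^d$. Let $U$ be uniform on $Q$.

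For $|t|\le r$, the increments $\phi_i(U_i+t)-\phi_i(U_i)$ are independent. By (A.2) they all agree with probability at least $1-2\delta$. Since $d\ge2$, there is a constant $a(t)$ that each of them equals with probability at least $1-4\delta$.

For $|s|,|t|\le r/4$, compare $\phi_1$ at $U_1$, $U_1+s$ and $U_1+s+t$. The three increments equal $a(s)$, $a(t)$ and $a(s+t)$ simultaneously with probability at least $3/4-12\delta>0$. So $a(s+t)=a(s)+a(t)$. Also $a(t)\ge0$ for $t\ge0$. Hence $a(t)=\gamma t$ on $[-r/4,r/4]$ for some $\gamma$.

Now let $T$ be uniform on $[-r/4,r/4]^d$ and independent of $U$. With probability at least $1-(4d+1)\delta>0$, we have $U+T\in E$ and $\phi_i(U_i+T_i)=\phi_i(U_i)+\gamma T_i$ for all $i$. Fixing a suitable value of $U$ yields a set $E_1\subset E$ of positive measure on which

$$\zeta_i=w(x)\,\sigma_ic_i|\xi_i|^\gamma,\qquad i=0,\dots,d,$$

with $w>0$ and constants $c_i>0$.

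**4°. The exponent is $\gamma=1$.**

We have $\gamma\ne0$ because $E_1\subset\Gamma_2$. By Fubini's theorem, some line meets $E_1$ in positive length and is such that $\xi_0,\xi_1,\xi_2$ vanish along it at three distinct parameter values $t_0,t_1,t_2$.

By Lemma 2.1, the instruments of the points of $E_1$ on this line span at most two dimensions. So the three functions $|t-t_i|^\gamma$ satisfy a linear relation on a set of positive length, and by analyticity on an interval. Their Wronskian is $\gamma^2(\gamma-1)\prod|t-t_i|^\gamma$ times the Vandermonde determinant of the $(t-t_i)^{-1}$. Hence $\gamma=1$.

Thus $z=wB\tilde x$ on $E_1$, with $B$ nonsingular.

**5°. The formula extends to all of $\Gamma$.**

Let $x\in\Gamma$. By polar integration about $x$, two different lines through $x$ each contain two points of $E_1$. If $a,a'$ are such points on one line, Lemma 2.1 gives $B^{-1}z(x)\in\operatorname{span}(\tilde a,\tilde a')$. The two spans intersect in the multiples of $\tilde x$. So $z(x)=w(x)B\tilde x$ on $\Gamma$. Replacing one point of a tuple from $E_1$ by $x$ in Lemma 2.1 shows that $w(x)>0$. This is (I). ∎

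## A.3 PROOF OF THE VOLUME BOUND

We prove Proposition 4.2. By enlarging $C$ we may assume $d\ge3$. Put $z=z_k$ on $G_k$ and $z=0$ elsewhere, and let $\eta$ be the infimum to be bounded. Fix $0<m<m'<\eta$ and put $a=m/p$. It suffices to show that $m\le(C/d)^{d/2}$.

**1°. Standardizing the labels.**

For each unit $H$, finitely many sets with $H\cdot z_k\ne0$ have total probability above $m'$, and the same sets serve for all nearby $H$. By compactness we may set $z=0$ outside finitely many $G_k$ and find $\delta>0$ with

$$P\{|H\cdot z(Y)|>\delta\}>m'\qquad\text{for all unit }H.$$

For positive definite $Q$ let

$$\Phi(Q)=E\log(1+z^TQz)-a\log\det Q.$$

This is the criterion for an M-estimate of scatter (Kent and Tyler 1991), and we use it as Forster (2002) uses radial isotropy. If $\lambda\ge\lambda'$ are the extreme eigenvalues of $Q$, then

$$\Phi(Q)\ge m'\log(1+\delta^2\lambda)-m\log\lambda+a\log(\lambda/\lambda').$$

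So $\Phi$ attains its minimum. At the minimizer, $E\,zz^T/(1+z^TQz)=aQ^{-1}$. The new labels $v=Q^{1/2}z/(1+z^TQz)^{1/2}$ are constant on each $G_k$, have the same linear dependences as the old ones, and satisfy

$$|v|\le1,\qquad E\,vv^T=aI,\qquad E|v|^2=m. \tag{A.3}$$

**2°. A lower bound in a thin slab.**

Let $u$ be a uniform random unit vector and let $R=4/\sqrt d$. For any $x_0,\dots,x_d$ in the unit ball,

$$P\{|u\cdot x_i|\le R\text{ for all }i\}\ge2^{-d}. \tag{A.4}$$

To see this, write $u=g/|g|$ with $g$ standard Gaussian. Šidák's (1967) inequality states that, for centered jointly Gaussian variables $W_i$, $P(\text{all }|W_i|\le c_i)\ge\prod P(|W_i|\le c_i)$. So all $|g\cdot x_i|\le2$ with probability at least $0.95^{d+1}$.

The volume $V_d$ of the unit ball satisfies $(4/d)^{d/2}\le V_d\le(2\pi e/d)^{d/2}$. The upper bound gives $P(|g|\le\sqrt d/2)\le(e/4)^{d/2}<0.83^d$. Finally, $0.95^{d+1}-0.83^d\ge2^{-d}$ for $d\ge3$, which proves (A.4).

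Let $N_u=E_Y[vv^T;\ |u\cdot Y|\le R]$. For independent copies $Y_0,\dots,Y_d$ of $Y$,

$$\det N_u=\frac1{p!}\,E\Big[\det\big(v(Y_0),\dots,v(Y_d)\big)^2;\ |u\cdot Y_i|\le R\text{ for all }i\Big].$$

Without the restriction, the right side equals $a^p$. By (A.4), $E_u\det N_u\ge2^{-d}a^p$. All eigenvalues of $N_u$ lie in $[0,a]$, so

$$E_u\,\lambda_{\min}(N_u)\ge2^{-d}a. \tag{A.5}$$

**3°. Smoothness of projections.**

The following estimate is a quantitative form of a Fourier argument of Falconer (1980). Let $M(x)=v(x)v(x)^T/V_d$ on the ball and $M=0$ outside it. Let $\hat M(\xi)=\int e^{-i\xi\cdot x}M(x)\,dx$. In the Frobenius norm, (A.3) and Plancherel's theorem give

$$\|\hat M\|\le m,\qquad\int\|\hat M\|^2\,d\xi\le(2\pi)^dm/V_d.$$

Put $J=\lfloor(d-1)/2\rfloor$, $\Lambda=2d\,m^{-1/d}$ and

$$S(u)^2=\frac1{2\pi}\int_{-\infty}^\infty s^{2J}\,\|\hat M(su)\|^2\,ds.$$

Use the first bound for $|s|\le\Lambda$. For $|s|>\Lambda$, use polar coordinates and the second bound, noting that $2J+1\le d$ and that the sphere has area $dV_d$. This gives

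$$E_uS(u)^2\le\frac1\pi\Big(m^2\Lambda^{2J+1}+\Lambda^{2J+1-d}\,\frac{(2\pi)^dm}{dV_d^2}\Big)\le m^2\Lambda^{2J+1}. \tag{A.6}$$

The last step holds because $\Lambda^{-d}(2\pi)^dV_d^{-2}\le m(\pi/4)^d$.

Let $f_k$ be the density of $u\cdot Y$ on the event $Y\in G_k$. The same computation, applied to the indicator of $G_k$, shows that for almost every $u$ each $f_k$ has $J$ weak derivatives in $L^2(\mathbb R)$.

**4°. An upper bound in the slab.**

Fix such a $u$. By hypothesis, some unit $H$ is orthogonal to the labels $v_k$ of all sets that have points on both sides of $u^\perp$. Put

$$f=\sum_k(H\cdot v_k)^2f_k.$$

The sum is finite, and each nonzero term vanishes on one side of the origin. Its derivatives of order below $J$ are continuous, so

$$f(0)=f'(0)=\dots=f^{(J-1)}(0)=0.$$

Also $\hat f(s)=H^T\hat M(su)H$, so $\|f^{(J)}\|_2\le S(u)$. Taylor's formula with integral remainder now gives

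$$\lambda_{\min}(N_u)\le H^TN_uH=\int_{-R}^Rf\le\frac{R^J}{J!}\int_{-R}^R|f^{(J)}|\le\frac{\sqrt2\,R^{J+1/2}}{J!}\,S(u).$$

Take expectations over $u$, and apply (A.5) and (A.6). Since $a=m/p$,

$$(R\Lambda)^{J+1/2}\ge\frac{J!}{\sqrt2\,p\,2^d}.$$

By Stirling's formula, $R\Lambda\ge cd$ for an absolute constant $c>0$. Since $R\Lambda=16\sqrt d\,m^{-1/d}$, we obtain $m\le(C/d)^{d/2}$ with $C=(16/c)^2$. ∎
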